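\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\def\d{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mp}{\mathsf{M}_p}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\renewcommand{\epsilon}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Limits of Choquet regularization with multi-dimensional actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a scalar action, every location--scale family of finite variance is the optimal form of exploration, in all linear--quadratic (LQ) models at once, for a single Choquet regularizer. We show that this fails for actions in $\R^d$, $d\ge3$, however one averages scalar Choquet regularizers of linear projections of the action. For every such regularizer and every $\kappa>(d-1)/(d-2)$, there is a control cost of condition number $\kappa$ for which no non-degenerate Gaussian or elliptical sampler is optimal. The constant is sharp. For power means of order $p$ with $3-d<p\le1$, the sharp constant is $(d-1)/(d+p-3)$. For ordinary averages, a condition number of $1+O(d^{-1/2})$ excludes all log-concave densities simultaneously. For rotation-invariant regularizers, we show that optimal exploration collapses onto a subspace under an explicit condition on the cost, and in the elliptical case we find its exact dimension.
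\end{abstract}

\noindent\textsc{Keywords}: Reinforcement learning, Choquet regularizers, multi-dimensional actions, condition number, log-concavity, linear--quadratic control.

\section{Introduction}

In the exploratory formulation of continuous-time reinforcement learning (RL) due to \citet{WZZ20}, an agent randomizes its actions and is rewarded for doing so by a regularizer. With differential entropy, the optimal randomization in an LQ model is a non-degenerate Gaussian distribution. \citet{HWZ22} replace entropy by a Choquet integral and obtain a universality theorem. Given any distribution on $\R$ with finite positive variance, one Choquet regularizer makes a shifted and rescaled copy of it optimal in every LQ model. It matters that the regularizer does not depend on the model, which the agent does not know. The theory has since been applied to portfolio selection and to games by \citet{GHW23} and \citet{GHWY25}.

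These regularizers are defined through quantiles, so they require a scalar action. For actions in $\R^d$, \citet[Section 6]{HWZ22} suggest adding or multiplying the regularizers of the coordinates, and leave the analysis open. More generally, one may use any collection of linear projections, each with its own distortion function. We call the result a \emph{sliced} Choquet regularizer. This class is rich enough to produce any prescribed sampler in any one model (Example \ref{ex:one}). We ask two questions.
\begin{enumerate}
\item Can a sliced regularizer produce a prescribed family of samplers, such as the non-degenerate Gaussians, in all LQ models?
\item If not, over how large a set of models can it do so?
\end{enumerate}

The relevant measure of size is the condition number of the control cost. Let $d\ge3$ and suppose that the projections are combined by averaging. For Gaussian samplers, and for every other elliptical family, the supremum of the condition numbers that a sliced regularizer can cover is exactly
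\[
\frac{d-1}{d-2}.
\]
With twelve action coordinates, for instance, no choice of projections and distortions covers all costs whose eigenvalues differ by up to eleven per cent. Any condition number above $2$ can reduce Gaussian exploration to two dimensions, whatever $d$ is. Changing the sampler to a uniform distribution on a cube or to independent exponentials does not help: a single cost of condition number $1+O(d^{-1/2})$ excludes all log-concave densities. In fact, the first question has a negative answer for every sampler whose density is bounded below on some ball.

We know of no earlier lower bound for multi-dimensional Choquet regularization. The closest mathematical results concern loss of dimension for minimizers of anisotropic Riesz energies with quadratic confinement; see \citet{CS22}, \citet{MMRSV22} and \citet{FMMRSV25}. On ellipsoid laws, an energy of Riesz exponent $s$ leads to spherical integrals like those in Section \ref{sec:sharp}, with $p=-s$. The condition $s\ge d-3$ of \citet{FMMRSV25} is the counterpart of our condition $p\le3-d$. Those works find the minimizer of a given pair energy. Our objectives are in general not pair energies, and the lower bounds hold for all regularizers in the class, with no symmetry or smoothness.

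The proof selects a cost by an extremal principle and adds up $k$ second-order conditions. That summation, and the resulting ratio $k/(k-1)$, are adapted from the analysis of rank-constrained semidefinite programs by \citet{MMMO17}. To go beyond elliptical samplers, we show that an optimal density must be a mixture of its own restrictions to hyperplanes, and we bound the second variation by the variance within those hyperplanes.

Section \ref{sec:def} defines sliced regularizers, and Section \ref{sec:control} reduces the control problem to a static one. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:sharp} shows sharpness and examines the assumptions. Section \ref{sec:end} lists what remains open.

\section{Sliced Choquet regularizers}\label{sec:def}

All random vectors to which a regularizer is applied are square integrable, and we regard a functional of distributions also as a functional of random vectors. Let $\mathcal H_2$ be the set of continuous concave $h:[0,1]\to\R$ with $h(0)=h(1)=0$ and $\|h'\|_2<\infty$. The Choquet regularizer of a random variable $\zeta$ with quantile function $Q_\zeta$ is
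\begin{equation}\label{eq:scalar}
\Phi_h(\zeta)=\int_\R h(\p(\zeta\ge x))\,\d x=\int_0^1Q_\zeta(1-s)h'(s)\,\d s .
\end{equation}
Let $\nu_h$ be the distribution of $h'$ under Lebesgue measure on $(0,1)$. It has mean zero and variance $\|h'\|_2^2$, and every centred distribution of finite variance is of this form.

We recall the following facts from \citet[Sections 2 and 4.1]{HWZ22}, who attribute the moment bound to \citet{LCLW20}. The display is the rearrangement inequality followed by the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:scalar}
The functional $\Phi_h$ is non-negative, location invariant, scale homogeneous, concave under mixtures and consistent with convex order. Moreover,
\[
\Phi_h(\zeta)=\max_{\eta\sim\nu_h}\E[\zeta\eta]\le\|h'\|_2\sqrt{\Var(\zeta)},
\]
where the maximum is over couplings. If $h\ne0$ and $\E\zeta=0$, equality holds exactly when $\zeta$ is distributed as a non-negative multiple of $\eta\sim\nu_h$.
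\end{lemma}

For $p\in(-\infty,1]$ and an integrable function $g\ge0$ on a probability space, write $\Mp[g]=(\int g^p)^{1/p}$ if $p\neq0$, and $\mathsf M_0[g]=\exp\int\log g$. If $p<0$ and $\int g^p=\infty$, then $\Mp[g]=0$. These power means are concave, homogeneous and bounded by $\mathsf M_1$. They are increasing in $g$, and strictly so where they are positive.

\begin{definition}
A \emph{$p$-sliced Choquet regularizer} on $\R^d$ is a functional
\[
\Phi(Y)=\Mp\big[\Phi_h(a\cdot Y)\big],
\]
where the power mean is taken over $(a,h)$ under a Borel probability measure $m$ on $\R^d\times\mathcal H_2$ with $\int|a|\,\|h'\|_2\,\d m<\infty$.
\end{definition}

Such a functional inherits the five properties in the first sentence of Lemma \ref{lem:scalar}. It is bounded by a constant multiple of $(\E|Y|^2)^{1/2}$. The class is closed under linear substitutions: $Z\mapsto\Phi(TZ)$ is $p$-sliced, with directions $T^\top a$.

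\begin{remark}
\citet{HWZ22} propose three functionals on $\R^d$. The sum $\sum_i\Phi_h(Y_i)$ is $1$-sliced. The product $\prod_i\Phi_h(Y_i)$ is homogeneous of degree $d$, so for $d\ge3$ it outgrows every quadratic cost; its $d$-th root is $0$-sliced. The third is $\int_{\R^d}h(\p(Y\ge x))\,\d x$. It is infinite whenever $d\ge2$, $h\neq0$ and $Y$ is not constant. Indeed, if $Y_1$ is not constant, the integrand is bounded away from zero for $x_1$ in some interval and all sufficiently negative $x_2,\dots,x_d$.
\end{remark}

\section{Exploratory LQ control with multi-dimensional actions}\label{sec:control}

Take the LQ model of \citet{HWZ22} with a scalar state $x$ and an action $u\in\R^d$. The drift is $Ax+B\cdot u$, the volatility is $Cx+D\cdot u$, and the reward is
\[
r(x,u)=-\Big(\frac M2x^2+xR\cdot u+\frac12u^\top Nu+Px+L\cdot u\Big),
\]
where the quadratic form in parentheses is positive definite. An exploratory control is a process of distributions $\Pi_t$ on $\R^d$, with means $\mu_t$ and covariance matrices $\Sigma_t$. It drives the state by
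\[
\d X_t=(AX_t+B\cdot\mu_t)\,\d t+\sqrt{(CX_t+D\cdot\mu_t)^2+D^\top\Sigma_tD}\;\d W_t .
\]
For a discount rate $\rho>0$ and a temperature $\lambda>0$, the agent maximizes
\[
\E\int_0^\infty e^{-\rho t}\Big(\int r(X_t,u)\,\Pi_t(\d u)+\lambda\Phi(\Pi_t)\Big)\d t .
\]
A control is admissible if it is progressively measurable, its second moment is integrable over $[0,T]\times\Omega$ for each $T$, $\liminf_{T\to\infty}e^{-\rho T}\E X_T^2=0$, and the objective converges absolutely.

Write an action as $\mu+\lambda Y$ with $\E Y=0$. In the Hamilton--Jacobi--Bellman equation for a value function $v$, the terms involving $Y$ add up to $\lambda^2J_K(Y)$, where $K=N-v''(x)DD^\top$ and
\begin{equation}\label{eq:static}
J_K(Y)=\Phi(Y)-\frac12\E[Y^\top KY].
\end{equation}
For positive definite $K$, we call a maximizer of $J_K$ an \emph{optimal sampler for $K$}. It is necessarily centred. The next proposition shows that every such $K$ occurs, and that restrictions on optimal samplers are restrictions on optimal controls.

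\begin{proposition}\label{prop:control}
Let $D=0$ and let $\Pi$ be an optimal control. For almost every $(t,\omega)$, $\Pi_t$ is the distribution of $\mu_t+\lambda Y$, where $Y$ is an optimal sampler for $N$.
\end{proposition}
\begin{proof}
Write $\Pi_t$ as the distribution of $\mu_t+\lambda Y_t$. The state depends only on $\mu$, and the running reward is $r(X_t,\mu_t)+\lambda^2J_N(Y_t)$. If the claim fails, some fixed centred $Y$ has $J_N(Y)>J_N(Y_t)$ on a set of positive measure. Replace $Y_t$ by $Y$ on that set. The state is unchanged, and the new running reward lies between the old one and a constant. The new control is therefore admissible and strictly better.
\end{proof}

For centred $Y$, let $\dim Y$ be the rank of its covariance matrix. If $\dim Y=n$, then $Y=TZ$, where $T$ is injective and $Z$ is an isotropic vector in $\R^n$, that is, centred with identity covariance. We call $Z$ the \emph{shape} of $Y$. It is unique up to an orthogonal map. We call $Y$ \emph{elliptical} if the distribution of $Z$ is orthogonally invariant (spherical), and \emph{log-concave} if $Z$ has a log-concave density.

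\begin{example}[Any sampler in one model]\label{ex:one}
Fix $K$ and a centred $Y_0$. Let $a\sim\mathrm N(0,K)$, pair $a$ with the distortion $h$ for which $\nu_h$ is the distribution of $a\cdot Y_0$, and take $p=1$. By Lemma \ref{lem:scalar},
\[
\Phi_h(a\cdot Y)\le\tfrac12\E(a\cdot Y_0)^2+\tfrac12\E(a\cdot Y)^2,
\]
with equality at $Y=Y_0$. Averaging over $a$ shows that $Y_0$ is an optimal sampler for $K$.
\end{example}

\section{Lower bounds for all sliced regularizers}\label{sec:lower}

\subsection{General results}

In this section $c$ and $C$ denote positive universal constants, which may change from line to line. For a subspace $F$ with orthogonal projection $P_F$, put $K_F=P_F+\kappa(I-P_F)$.

\begin{theorem}\label{thm:lower}
Let $\Phi$ be a $p$-sliced Choquet regularizer on $\R^d$, let $1\le k<d$ and let $\kappa>1$. There is a $k$-dimensional subspace $F$ such that the following hold for every optimal sampler $Y$ for $K_F$ with $n:=\dim Y>k$.
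\begin{enumerate}[(i)]
\item If $Y$ is elliptical, then $(k+p-2)\kappa\le k$.
\item If $p=1$, $k\ge2$, and the distribution of the shape of $Y$ dominates $\delta>0$ times the uniform distribution on a ball of radius $\varrho$ in $\R^n$, then
\[
\kappa\le\frac{k}{k-1}\cdot\frac{n+2}{\delta\varrho^2}.
\]
\item If $p=1$, $k\ge2$ and $Y$ is log-concave, then $\kappa\le1+C/\sqrt k$.
\end{enumerate}
\end{theorem}

Thus, once $\kappa$ violates the stated bound, no sampler of the given kind that explores more than $k$ directions is optimal for $K_F$. By a linear substitution, the same conclusions hold for some $K$ with $K_0\preceq K\preceq\kappa K_0$, for any positive definite $K_0$. So the obstruction persists when the regularizer is tuned to an estimate $K_0$ of the cost.

We first construct $F$. For a regularizer $\Psi$ on $\R^n$, a random vector $Z$ and $u\in\R^n$, define
\[
\Delta(\Psi,Z,u)=\liminf_{\tau\downarrow0}\frac1{\tau^2}\sum_{j=1}^k\big[\Psi(Z+\tau Z_ju)+\Psi(Z-\tau Z_ju)-2\Psi(Z)\big].
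\]

\begin{lemma}\label{lem:extremal}
There is a $k$-dimensional subspace $F$ with the following property. If $Y$ is an optimal sampler for $K_F$ and $n=\dim Y>k$, then a shape $Z$ of $Y$ is an optimal sampler for some $p$-sliced regularizer $\Psi$ on $\R^n$ and some positive definite matrix $\hat K$, and there is $u\in\R^n$ with
\begin{equation}\label{eq:extremal}
u^\top\hat Ku=\kappa\qquad\text{and}\qquad\Delta(\Psi,Z,u)\le k .
\end{equation}
\end{lemma}
\begin{proof}
The function $K\mapsto\sup J_K$ is finite and convex on the positive definite matrices, hence continuous. By compactness, we may choose $F$ to maximize $\sup J_{K_F}$ over all $k$-dimensional subspaces. If $Y$ is optimal for $K_F$, then
\begin{equation}\label{eq:joint}
J_{K_{F'}}(Y')\le J_{K_F}(Y)\quad\text{for all $Y'$ and all $k$-dimensional $F'$.}
\end{equation}
Note that $y^\top K_Fy=|y|^2+(\kappa-1)\,\mathrm{dist}(y,F)^2$.

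Let $\Sigma$ be the covariance matrix of $Y$. Taking $Y'=Y$ in \eqref{eq:joint} shows that $F$ maximizes $\tr(P_F\Sigma)$. Hence $\Sigma$ has an orthonormal eigenbasis $v_1,\dots,v_d$, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$, such that $v_1,\dots,v_k$ span $F$. Put $Z_i=v_i\cdot Y/\sigma_i$ for $i\le n$, and let $T$ have columns $\sigma_1v_1,\dots,\sigma_nv_n$. Then $Y=TZ$, and $Z$ is optimal for $\Psi=\Phi(T\,\cdot)$ and $\hat K=T^\top K_FT$. Since $n>k$, there is $u$ with $Tu=v_{k+1}$. It satisfies $u^\top\hat Ku=\kappa$.

Fix $j\le k$ and $\tau\in\R$. Let $Y'=Y+\tau Z_jv_{k+1}$, and obtain $F'$ from $F$ by replacing the spanning vector $v_j$ with $v_j+(\tau/\sigma_j)v_{k+1}$. As $\E[Z_jZ_{k+1}]=0$, we have $\E|Y'|^2=\E|Y|^2+\tau^2$. As $P_FY+\tau Z_jv_{k+1}\in F'$, we have $\mathrm{dist}(Y',F')\le\mathrm{dist}(Y,F)$. Now \eqref{eq:joint} gives
\[
\Psi(Z+\tau Z_ju)=\Phi(Y')\le\Psi(Z)+\tau^2/2 .
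\]
Add these inequalities over both signs of $\tau$ and over $j\le k$.
\end{proof}

Each part of Theorem \ref{thm:lower} will follow from a lower bound on $\Delta=\Delta(\Psi,Z,u)$. We keep the notation of Lemma \ref{lem:extremal}, and now let $m$ denote the measure that defines $\Psi$.

\subsection{Elliptical samplers}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Comparison with the zero sampler gives $\Psi(Z)>0$. Since $Z$ is spherical, $\Phi_h(a\cdot SZ)=|S^\top a|\,\Phi_h(Z_1)$ for every $n\times n$ matrix $S$. Let $m^*$ be the probability measure with density $(\Phi_h(a\cdot Z)/\Psi(Z))^p$ with respect to $m$ on the set where $\Phi_h(a\cdot Z)>0$. For $p\le0$, this set has full $m$-measure. Mark means under $m^*$ by a star, and put $b=a/|a|$ and $w=b\cdot u$. Then
\[
\Psi(SZ)=\Psi(Z)\,\Mp^*\big[|S^\top b|\big].
\]
For a function $g$ of small supremum norm, Taylor's formula gives
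\[
\Mp^*[1+g]=1+\E^*g-\frac{1-p}2\Var^*(g)+O(\|g\|_\infty^3).
\]

First take $S=(I+\epsilon uu^\top)^{1/2}$. Then $|S^\top b|=(1+\epsilon w^2)^{1/2}$, and the cost term in \eqref{eq:static} grows by $\epsilon\kappa/2$. Optimality at $\epsilon=0$ yields
\[
\Psi(Z)\,\E^*[w^2]=\kappa .
\]
Next take $S=I+\tau ue_j^\top$, where $e_j$ is the $j$-th coordinate vector. Then $SZ=Z+\tau Z_ju$ and, uniformly in $b$,
\[
|S^\top b|=|b+\tau we_j|=1+\tau wb_j+\tfrac12\tau^2w^2(1-b_j^2)+O(|\tau|^3).
\]
Using $p\le1$ and $\sum_{j\le k}b_j^2\le1$, we obtain
\begin{align*}
\Delta&=\Psi(Z)\sum_{j=1}^k\Big(\E^*[w^2(1-b_j^2)]-(1-p)\Var^*(wb_j)\Big)\\
&\ge\Psi(Z)\,\E^*\Big[w^2\Big(k-(2-p)\sum_{j=1}^kb_j^2\Big)\Big]\ge(k+p-2)\kappa .
\end{align*}
The claim follows from \eqref{eq:extremal}.
\end{proof}

\subsection{Samplers with a density}

For a hyperplane $H\subset\R^n$ and a function $f$, write $f(H)$ for the integral of $f$ over $H$ with respect to surface measure.

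\begin{lemma}\label{lem:planes}
Let $p=1$. Let $f$ be a probability density that is positive and continuous on an open set $U\subset\R^n$ and zero elsewhere. Suppose that the distribution of $Z$ dominates $\delta f(z)\,\d z$, where $\delta>0$. Then there are a random hyperplane $H$ and a random vector $V$ such that $V$ has density $f$, the conditional distribution of $V$ given $H$ has density $f/f(H)$ on $H$, and
\begin{equation}\label{eq:planes}
\Delta\ge\delta\kappa\gamma,\qquad\text{where}\quad\gamma=\sum_{j=1}^k\E\big[\Var(V_j\mid H)\big].
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to elementary distortions.}
Every $h\in\mathcal H_2$ can be written as $h(t)=\int_{(0,1)}(t\wedge s-ts)\,\eta_h(\d s)$, where $\eta_h=-h''$ is a non-negative measure. Moreover, $\int s(1-s)\,\d\eta_h=2\int_0^1h\le\|h'\|_2$. By \eqref{eq:scalar}, the distortion $t\mapsto t\wedge s-ts$ gives the minimal quantile loss
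\[
\phi_s(\zeta)=\min_{y\in\R}\E\,\ell_s(\zeta-y),\qquad\ell_s(x)=x_+-sx\ge0;
\]
see also \citet[Section 4.4]{HWZ22}. The minimizers are the $(1-s)$-quantiles of $\zeta$. They form a compact interval whose interior has probability zero. By Tonelli's theorem and homogeneity, there is a $\sigma$-finite measure $\beta$ on $S^{n-1}\times(0,1)$ such that, for all $Z'$,
\[
\Psi(Z')=\int\phi_s(b\cdot Z')\,\beta(\d b,\d s).
\]
Let $H_{b,s}=\{z:b\cdot z=Q_{b\cdot Z}(1-s)\}$. If $y$ is any $(1-s)$-quantile of $b\cdot Z$ and $\{b\cdot z=y\}$ meets $U$, then $b\cdot Z$ has mass immediately on both sides of $y$. In that case the quantile is unique.

\emph{Step 2: the first variation.}
Let $\chi\in C_c^\infty(U)$ and $g=(u\cdot\nabla)^2\chi$. Let $\Pi$ be the distribution of $Z$. Then $\int g=0$ and $|g|\,\d z\le\alpha\Pi$ for some finite $\alpha$. So $\Pi+\epsilon g\,\d z$ is the distribution of a random vector $Z^\epsilon$ for all small $|\epsilon|$. Two integrations by parts give
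\[
\phi_s(b\cdot Z^\epsilon)=\min_y\Big\{\E\,\ell_s(b\cdot Z-y)+\epsilon(b\cdot u)^2\chi(\{b\cdot z=y\})\Big\}.
\]
The coefficient of $\epsilon$ is bounded and continuous in $y$. By Step 1, either the minimizer at $\epsilon=0$ is unique, or this coefficient vanishes at all the minimizers. In both cases the derivative of the minimum at $\epsilon=0$ is $(b\cdot u)^2\chi(H_{b,s})$. Since $\ell_s\ge0$, we also have
\[
|\phi_s(b\cdot Z^\epsilon)-\phi_s(b\cdot Z)|\le\alpha|\epsilon|\,\phi_s(b\cdot Z),
\]
so we may differentiate under $\beta$. The cost term has derivative $\frac12\int z^\top\hat Kz\,g(z)\,\d z=\kappa\int\chi$. Optimality of $Z$ therefore gives
\begin{equation}\label{eq:tiling}
\int(b\cdot u)^2\chi(H_{b,s})\,\beta(\d b,\d s)=\kappa\int\chi(z)\,\d z .
\end{equation}
Both sides define locally finite measures on $U$. Hence \eqref{eq:tiling} holds for every non-negative Borel function $\chi$ that vanishes outside $U$.

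Draw $(b,s)$ from $\kappa^{-1}(b\cdot u)^2f(H_{b,s})\,\beta(\d b,\d s)$, which is a probability measure by \eqref{eq:tiling}. Put $H=H_{b,s}$, and draw $V$ from $f/f(H)$ on $H$. By \eqref{eq:tiling} again, $V$ has density $f$.

\emph{Step 3: the second variation.}
Fix $(b,s)$ and $j\le k$. Put $\zeta=b\cdot Z$ and $\xi=(b\cdot u)Z_j$. For $\tau>0$, choose $(1-s)$-quantiles of $\zeta\pm\tau\xi$ and write them as $y_\tau\pm\tau q_\tau$. Use $y_\tau$ as a competitor in the minimum defining $\phi_s(\zeta)$, together with the identity
\[
\ell_s(x+t)+\ell_s(x-t)-2\ell_s(x)=(|t|-|x|)_+ .
\]
This gives
\[
D_\tau:=\phi_s(\zeta+\tau\xi)+\phi_s(\zeta-\tau\xi)-2\phi_s(\zeta)\ge\E\big(\tau|\xi-q_\tau|-|\zeta-y_\tau|\big)_+\ge0 .
\]
Suppose that $H_{b,s}=\{b\cdot z=y\}$ meets $U$. The quantile $y$ is then unique, so $y_\tau\to y$. Substitute $z=z'+(y_\tau-y+\tau x)b$, with $z'\in H_{b,s}$, to get
\[
\frac{D_\tau}{\tau^2}\ge\delta\int_{H_{b,s}}\int_\R\big(|(b\cdot u)z_j-q_\tau|-|x|\big)_+f(z)\,\d x\,\d z' .
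\]
Take a sequence $\tau\downarrow0$ that attains the lower limit of the left side and along which $q_\tau\to q\in[-\infty,\infty]$. The function $f$ is lower semicontinuous, and $\int(|t|-|x|)_+\,\d x=t^2$. By Fatou's lemma,
\[
\liminf_{\tau\downarrow0}\frac{D_\tau}{\tau^2}\ge\delta\int_{H_{b,s}}\big((b\cdot u)z_j-q\big)^2f\ge\delta(b\cdot u)^2\inf_{t\in\R}\int_{H_{b,s}}(z_j-t)^2f .
\]
The resulting bound is trivial if $H_{b,s}$ misses $U$. Sum over $j$ and apply Fatou's lemma under $\beta$, which is allowed because $D_\tau\ge0$. This proves \eqref{eq:planes}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Apply Lemma \ref{lem:planes} with $f$ uniform on the open ball, whose centre we call $z_0$. Given $H$, with unit normal $b$, the vector $V$ is uniform on an $(n-1)$-dimensional ball of some radius $\varrho_H$. Its conditional covariance matrix is $\varrho_H^2(I-bb^\top)/(n+1)$. Also,
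\[
\E\big[\varrho^2-|V-z_0|^2\,\big|\,H\big]=\frac{2\varrho_H^2}{n+1},\qquad\E\big[\varrho^2-|V-z_0|^2\big]=\frac{2\varrho^2}{n+2}.
\]
Hence $\gamma\ge(k-1)\varrho^2/(n+2)$. Combine this with \eqref{eq:extremal} and \eqref{eq:planes}.
\end{proof}

\subsection{Log-concave samplers}

We use three standard facts. Marginals of log-concave densities are log-concave (Pr\'ekopa's theorem). Every isotropic log-concave density $g$ on $\R$ or $\R^2$ satisfies
\begin{equation}\label{eq:envelope}
g(0)\ge c\qquad\text{and}\qquad g(x)\le Ce^{-c|x|}\ \text{ for all }x;
\end{equation}
see \citet{LV07} and \citet{KS16}. Finally, by \citet{P06}, an isotropic log-concave vector $V'$ in $\R^k$ satisfies, with a universal constant $C_0$,
\begin{equation}\label{eq:paouris}
\p\big(|V'|\ge C_0t\sqrt k\big)\le e^{-t\sqrt k},\qquad t\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}(iii)]
Let $U$ be the interior of the support of $Z$, and let $f$ be the log-concave density of $Z$, set to zero outside $U$. Apply Lemma \ref{lem:planes} with $\delta=1$, so that $\kappa\gamma\le k$. Write $H=\{b\cdot z=y\}$ with $|b|=1$, and put
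\[
f_b(t)=f(\{b\cdot z=t\}),\qquad\Lambda=\log\frac{f_b(0)}{f_b(y)} .
\]
By \eqref{eq:envelope}, $\Lambda\ge-C$.

We first show that $H$ is rarely far out in the tail. Let $t=1+\epsilon>1$. As $U$ is convex and contains $0$, the probability density $\chi(z)=t^nf(tz)$ vanishes outside $U$. Conditioning on $H$ and using log-concavity of $f_b$, we get
\[
1=\E\frac{\chi(V)}{f(V)}=\E\frac{\chi(H)}{f(H)}=\E\frac{tf_b(ty)}{f_b(y)}\le(1+\epsilon)\,\E e^{-\epsilon\Lambda}.
\]
So $\E[(1-e^{-\epsilon\Lambda})/\epsilon]\le1$. These integrands are uniformly bounded below for $\epsilon\le1$. Fatou's lemma gives $\E\Lambda\le1$, and hence $\E\Lambda_+\le C$.

Let $w$ be a unit vector orthogonal to $b$. Apply \eqref{eq:envelope} to the marginal of $f$ on the span of $b$ and $w$, and use $f_b(y)\ge ce^{-\Lambda}$. The conditional density of $w\cdot V$ given $H$ is then at most $Ce^{\Lambda-c|x|}$ at $x$. Therefore
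\begin{equation}\label{eq:slice}
\Var(w\cdot V\mid H)\ge ce^{-2\Lambda},\qquad\E\big[|w\cdot V|\,\big|\,H\big]\le C(1+\Lambda_+).
\end{equation}
Similarly, $ce^{-\Lambda}\le f_b(y)\le Ce^{-c|y|}$ gives $|y|\le C(1+\Lambda_+)$. Together these bounds yield
\begin{equation}\label{eq:centre}
\big|\E[V\mid H]\big|\le C(1+\Lambda_+).
\end{equation}

The span of the first $k$ coordinate vectors contains $k-1$ orthonormal vectors orthogonal to $b$. By \eqref{eq:slice} and Jensen's inequality, $\gamma\ge c(k-1)e^{-2\E\Lambda}$, so $\gamma\ge ck$.

Now put $V'=(V_1,\dots,V_k)$ and $\bar V=\E[V'\mid H]$. Then $k-\gamma=\E|\bar V|^2\le k$, and $\E|\bar V|\le C$ by \eqref{eq:centre}. By \eqref{eq:paouris}, $\E[|V'|^2;\,|V'|>C_0\sqrt k]\le C$. Consequently,
\[
k-\gamma=\E[\bar V\cdot V']\le C_0\sqrt k\,\E|\bar V|+\sqrt k\,\Big(\E\big[|V'|^2;\,|V'|>C_0\sqrt k\big]\Big)^{1/2}\le C\sqrt k .
\]
We conclude that $\kappa-1\le(k-\gamma)/\gamma\le C/\sqrt k$.
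\end{proof}

\begin{remark}\label{rem:subg}
Suppose in addition that $\p(|w\cdot Z|>t)\le2e^{-t^2/\psi^2}$ for all unit $w$ and $t>0$, where $\psi\ge1$. The uniform distribution on a cube satisfies this with a universal $\psi$. For a two-dimensional marginal $g$, integrating $g((x+z)/2)\ge\sqrt{g(x)g(z)}$ over $|z|\le2$ improves \eqref{eq:envelope} to $g(x)\le Ce^{-c|x|^2/\psi^2}$. Then \eqref{eq:centre} becomes $|\E[V\mid H]|^2\le C\psi^2(1+\Lambda_+)$. Hence $k-\gamma\le C\psi^2$, and the bound in (iii) improves to $\kappa\le1+C\psi^2/k$.
\end{remark}

\section{Attaining the bounds}\label{sec:sharp}

\subsection{Rotation-invariant regularizers}

Fix $h\in\mathcal H_2\setminus\{0\}$ and let
\[
\Phi_{h,p}(Y)=\Mp\big[\Phi_h(\theta\cdot Y)\big],\qquad\theta\text{ uniform on }S^{d-1}.
\]
For these regularizers the collapse can be located explicitly, with no assumption on the shape of the sampler.

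\begin{theorem}\label{thm:rot}
Let $\Phi=\Phi_{h,p}$, and let $K$ have eigenvalues $0<\kappa_1\le\dots\le\kappa_d$. For $1\le k<d$, consider the condition
\begin{equation}\label{eq:water}
(k+p-2)\,\kappa_{k+1}\ge\kappa_1+\dots+\kappa_k .
\end{equation}
\begin{enumerate}[(i)]
\item If \eqref{eq:water} holds strictly, every optimal sampler takes values in the span of the first $k$ eigenvectors of $K$.
\item Suppose that $\nu_h$ is the distribution of a coordinate of a spherical vector $Z$ in $\R^d$. Then an optimal sampler exists, is unique in distribution, and is a linear image of $Z$. Its dimension is the least $k$ satisfying \eqref{eq:water}, or $d$ if there is no such $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G$ be standard Gaussian in $\R^d$. If $d+p>0$, replacing $\theta$ by $G$ multiplies $\Phi$ by a finite positive constant.

(i) Assume only \eqref{eq:water}, which implies $k+p>2$. Let $F$ be the span of the first $k$ eigenvectors. Decompose $Y=Y'+Y''$ and $G=R\omega+G''$ along $F$ and $F^\perp$, where $|\omega|=1$ and $R$ has the chi distribution with $k$ degrees of freedom. For fixed $G$,
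\[
\Phi_h(G\cdot Y)=R\,\Phi_h(\omega\cdot Y'+G''\cdot Y''/R).
\]
Weighting the distribution of $R$ by $R^p$ gives a chi variable $\tilde R$ with $k+p$ degrees of freedom. So, with a constant $\alpha>0$ independent of $Y$,
\begin{equation}\label{eq:polar}
\Phi(Y)=\alpha\,\Mp\big[\Phi_h(\omega\cdot Y'+G''\cdot Y''/\tilde R)\big],
\end{equation}
where the power mean is over the independent variables $\omega$, $G''$ and $\tilde R$. Define
\[
\tilde Y=Y'+|Y''|\,G'/\tilde R,
\]
where $G'$ is standard Gaussian in $F$, and $Y$, $G'$ and $\tilde R$ are independent.

For fixed $\omega$, mixing the distributions in \eqref{eq:polar} over $(G'',\tilde R)$ gives the distribution of $\omega\cdot\tilde Y$. The power mean over $(G'',\tilde R)$ is at most the ordinary mean. By Jensen's inequality in \eqref{eq:scalar}, that mean is at most $\Phi_h(\omega\cdot\tilde Y)$. Applying \eqref{eq:polar} also to $\tilde Y$, which takes values in $F$, we get $\Phi(Y)\le\Phi(\tilde Y)$. Since $\E\tilde R^{-2}=1/(k+p-2)$,
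\begin{equation}\label{eq:fold}
J_K(\tilde Y)-J_K(Y)\ge\frac12\Big(\kappa_{k+1}-\frac{\kappa_1+\dots+\kappa_k}{k+p-2}\Big)\E|Y''|^2 .
\end{equation}
This proves (i).

(ii) By scaling, assume $\|h'\|_2=1$. We first reduce to covariance matrices, by an argument also used for sliced barycentres of Gaussians \citep{DM26}. For centred $Y$ with covariance matrix $\Sigma$, Lemma \ref{lem:scalar} gives
\[
\Phi(Y)\le\Gamma(\Sigma):=\Mp\big[(\theta^\top\Sigma\theta)^{1/2}\big],
\]
with equality for $Y=\Sigma^{1/2}Z$. If $\Gamma(\Sigma)>0$, equality forces $\theta\cdot Y$ and $\theta\cdot\Sigma^{1/2}Z$ to have the same distribution for almost every $\theta$. Then $Y$ and $\Sigma^{1/2}Z$ have the same characteristic function.

The function $\Gamma(\Sigma)=\inf_{\epsilon>0}\Gamma(\Sigma+\epsilon I)$ is upper semicontinuous and homogeneous of degree $1/2$. So $\Gamma(\Sigma)-\frac12\tr(K\Sigma)$ attains a positive maximum over the positive semidefinite matrices. Two distinct quadratic forms differ at almost every $\theta$. Strict concavity of the square root, with concavity and strict monotonicity of $\Mp$, therefore shows that the maximizer $\Sigma$ is unique. Thus $\Sigma^{1/2}Z$ is the unique optimal sampler. Let $n\ge1$ be its dimension.

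If $k$ satisfies \eqref{eq:water}, then \eqref{eq:fold} and uniqueness give $n\le k$. It remains to show that $k=n$ satisfies \eqref{eq:water} when $n<d$.

Let $F$ now be the range of $\Sigma$, and put $q=G^\top\Sigma G$. As $\Gamma(\Sigma)>0$, we have $n+p>0$, so we may use $G$ in place of $\theta$. The right derivative of $\Gamma(\Sigma+\epsilon vv^\top)$ at $\epsilon=0$ is
\[
\frac{\alpha'}2\,\E\big[(G\cdot v)^2q^{p/2-1}\big]\in[0,\infty],\qquad\alpha'=\frac{\Gamma(\Sigma)}{\E q^{p/2}} .
\]
This follows from monotone convergence, because $x\mapsto x^{p/2}/p$ (or $\frac12\log x$ if $p=0$) is increasing and concave. For a unit vector $v\perp F$, the variable $G\cdot v$ is independent of $q$, and optimality gives
\[
v^\top Kv\ge\vartheta:=\alpha'\,\E q^{p/2-1}.
\]
So $\vartheta$ is finite, which means that $n+p>2$. The Courant--Fischer theorem gives $\vartheta\le\kappa_{n+1}$.

For $v\in F$, both signs of $\epsilon$ are allowed and $(G\cdot v)^2/q$ is bounded. Hence $v^\top Kv=\alpha'\,\E[(G\cdot v)^2q^{p/2-1}]$. Sum this over an orthonormal basis of $F$. The length and direction of $P_FG$ are independent, and $\E|P_FG|^p=(n+p-2)\E|P_FG|^{p-2}$. Therefore
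\[
\kappa_1+\dots+\kappa_n\le\tr(P_FK)=\alpha'\,\E\big[|P_FG|^2q^{p/2-1}\big]=(n+p-2)\vartheta\le(n+p-2)\kappa_{n+1}.\qedhere
\]
\end{proof}

The collapse has a direct consequence for learning. Suppose that $D=0$, that part (i) applies to $K=N$, and that $B$, $R$ and $L$ lie in the subspace given there. Then the optimal mean also lies in that subspace, so by Proposition \ref{prop:control} the actions never leave it. The observations are the same as in any model whose coefficient $B$ differs by a vector orthogonal to the subspace. This holds at every temperature.

\subsection{The exact threshold}

Let $Z$ be isotropic in $\R^d$. Say that $\Phi$ \emph{generates $Z$ at $K$} if $TZ$ is an optimal sampler for $K$ for some invertible $T$. Let $\kappa_p^*(Z)$ be the supremum of the $\kappa$ for which some $p$-sliced regularizer generates $Z$ at every $K$ of condition number at most $\kappa$. We can now answer the two questions of the introduction.

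\begin{corollary}\label{cor}
Let $d\ge2$.
\begin{enumerate}[(i)]
\item If $Z$ is spherical and $p>3-d$, then
\[
\kappa_p^*(Z)=\frac{d-1}{d+p-3}.
\]
If $Z$ is spherical and $p\le3-d$, one $p$-sliced regularizer generates $Z$ at every $K$.
\item If $d\ge3$ and $Z$ has a density bounded away from zero on some ball, then $\kappa_1^*(Z)<\infty$.
\item If $d\ge3$ and $Z$ is log-concave, then $\kappa_1^*(Z)\le1+C/\sqrt d$ for a universal constant $C$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorem \ref{thm:lower} with $k=d-1$. For the rest of (i), use $\Phi_{h,p}$ with $\nu_h$ the distribution of $Z_1$. Suppose that $(d+p-3)\kappa_d<(d-1)\kappa_1$, which is automatic if $p\le3-d$. Since $(k+p-2)/k$ increases with $k$, we get $(k+p-2)\kappa_{k+1}<k\kappa_1$ for every $k<d$. So \eqref{eq:water} never holds, and Theorem \ref{thm:rot}(ii) gives an optimal sampler of dimension $d$.
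\end{proof}

In particular, averaging ($p=1$) can generate non-degenerate Gaussian exploration in all models exactly when $d\le2$. Geometric averaging ($p=0$) can do so exactly when $d\le3$.

Two examples show that the assumptions on the sampler and on the regularizer are both needed.

\begin{example}[Discrete samplers can keep full rank]\label{ex:discrete}
Let $\nu_{h_i}$ put mass $25^{-i}/2$ at each of $\pm5^i$ and the rest at $0$. Then $\Phi_{h_i}$ is a multiple of an inter-ES difference \citep[Section 4.3]{HWZ22}. Take $\Phi(Y)=\sum_{i=1}^d\Phi_{h_i}(Y_i)$. Given $Y$, Lemma \ref{lem:scalar} provides a vector $\eta$ with $\eta_i\sim\nu_{h_i}$ and $\Phi(Y)=\E[\eta\cdot Y]$. Hence
\[
J_K(Y)\le\tfrac12\E[\eta^\top K^{-1}\eta]\le J_K(K^{-1}\eta),
\]
and the first inequality is strict unless $Y=K^{-1}\eta$. The couplings of the $\nu_{h_i}$ form a compact set, so optimal samplers exist, and all have this form. In every coupling, $\E\eta_i^2=1$ and $|\E[\eta_i\eta_j]|\le5^{-|i-j|}$. By Gershgorin's theorem, the covariance matrix of $\eta$ is at least $I/2$. So for every $K$, each optimal sampler has dimension $d$, although it has at most $3^d$ atoms.
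\end{example}

\begin{example}[Regularizers that are not sliced]\label{ex:mc}
For centred $Z$, let $\Phi(Y)=\max\E[Y\cdot Z']$, the maximum being over couplings with $Z'$ distributed as $Z$. This is the maximal correlation functional of \citet{R06} and \citet{EGH12}. For $d=1$ it is a Choquet regularizer. Completing the square gives $J_K(Y)\le\frac12\E[Z^\top K^{-1}Z]$, with equality exactly when $Y$ is distributed as $K^{-1}Z$. So every isotropic $Z$ is generated at every $K$ by a functional of this kind.
\end{example}

\section{Conclusion}\label{sec:end}

The universality theorem of \citet{HWZ22} cannot be carried to three or more action coordinates by averaging scalar Choquet regularizers. For elliptical samplers we have found the exact range of models that can be covered, and uniform averaging over directions is best possible. To cover all models, one can use a power mean of order at most $3-d$ for elliptical samplers, or a multivariate functional as in Example \ref{ex:mc} for arbitrary samplers.

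Our bounds for non-elliptical samplers are proved only for $p=1$, and we do not claim that they are sharp. The supremum of $\kappa_1^*(Z)-1$ over log-concave $Z$ lies between $1/(d-2)$ and $C/\sqrt d$. Under a uniform sub-Gaussian bound, Remark \ref{rem:subg} reduces the upper estimate to order $1/d$. We do not know the order in general, nor whether any non-elliptical density has $\kappa_1^*(Z)>1$.

\end{document}
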